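\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\T}{\mathcal T}
\newcommand{\la}{\mathfrak a}
\newcommand{\K}{\mathsf K}
\newcommand{\MSOK}{\mathrm{MSO}{+}\K}
\newcommand{\Arg}{\mathrm{Arg}}
\newcommand{\Fut}{\mathrm{Fut}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\Off}{\mathrm{Off}}
\newcommand{\nf}{\mathrm{nf}}

\begin{document}
\title[A Finite Semantics for Nested Minor Quantifiers]{A Finite Semantics of
Recursion Schemes\\ for Nested Minor Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pattern describes an increasing sequence of finite trees, such as the complete
binary trees. Its minor quantifier says that every tree of the sequence occurs as
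a minor in some finite witness of a formula. We give a finite semantics of the
simple types whose values carry a computable number of numerical parameters,
together with a sound and complete calculus. For a fixed recursion scheme and
pattern, this shows that the extent to which the pattern occurs in the tree of an
expression is a regular cost function of the expression.

As a consequence, monadic second-order logic with minor quantifiers is decidable
on the trees of recursion schemes of every order, safe or not. The quantifiers may
be nested, provided that the free variables under each of them range over finite
sets.
\end{abstract}
\maketitle

\section{Introduction and Related Work}

A recursion scheme is a finite, simply-typed description of an infinite tree.
Knapik, Niwi\'nski and Urzyczyn~\cite{KNU} proved that monadic second-order logic
(MSO) is decidable on these trees if the scheme is ``safe''. Aehlig~\cite{Aeh}
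removed this condition for automata with trivial acceptance, using a finite
semantics of the simple types, and Ong~\cite{Ong} removed it for all of MSO.

Later work turned to unboundedness, which MSO cannot express. One can decide
whether several letters occur unboundedly often together~\cite{HKO,CPSW}.
Parys~\cite{Par20} proved decidability for MSO+$\mathsf U^{\mathrm{fin}}$, where a
nestable quantifier asserts that a formula has arbitrarily large finite witnesses.
Badyl and Parys~\cite{BP} added a version for tuples to weak MSO. These results
concern the \emph{number} of nodes in a witness. Less is known about its
\emph{shape}. Barozzini, Clemente, Colcombet and Parys~\cite{BCCP} compute downward
closures of tree languages, but need safety. For general schemes,
Parys~\cite[Open Problem~3]{Par19} asked whether one can decide that every
complete binary tree embeds into the generated tree.

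In this article shape becomes part of the logic. A pattern $P$ describes finite
trees $P[0],P[1],\ldots$, and $\K_P\vec X.\varphi$ says that for every $n$ some
finite sets $\vec X$ satisfy $\varphi$ and mark the tree so that $P[n]$ is a minor
of it. We show that the following problem is decidable (Theorem~\ref{thm:main}).
\begin{quote}
Given a recursion scheme of any order, and a sentence of MSO with nested
quantifiers $\K_P$, each applied to a formula whose free variables range over
finite sets. Does the generated tree satisfy the sentence?
\end{quote}
The logic contains those of \cite{Ong,Par20,BP} and the properties
of~\cite{Aeh}. Parys's question needs a single quantifier. With nesting one can ask,
say, for a branch that passes infinitely many side trees of unbounded Strahler
number, or for arbitrarily large binary trees of such nodes.

A decision procedure for a single quantifier would not suffice for this, because
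an inner quantifier has to be evaluated in infinitely many subtrees at once. We
therefore follow Aehlig in looking for a finite semantics with local proof rules.
Our values have $c$ numerical parameters, and the main point is that $c$ can be
computed from the pattern and the simple types alone. The result is quantitative.
For a fixed scheme, the largest $n$ such that $P[n]$ is a minor of the tree of an
expression is, effectively, a regular cost function of that expression
(Theorem~\ref{thm:cost}). Hence one can also decide whether one such measure is
bounded by a function of another (Corollary~\ref{cor:dom}).

Several tools are borrowed. Patterns are a variant of the tree ideals of
Goubault-Larrecq and Schmitz~\cite{GS}. The types are intersection types in the
style of Kobayashi~\cite{Kob}, and evaluation is analysed through linear terms as
in Ehrhard and Regnier~\cite{ER}. Moving the counted events one order at a time
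resembles the flags of Parys~\cite{Par17}. The final elimination of quantifiers
follows~\cite{Par20}, and it uses the known results on MSO.

Section~\ref{s:pat} introduces patterns, the logic and counting automata, and
Section~\ref{s:terms} studies the evaluation of terms. Section~\ref{s:sem} gives
the semantics and the calculus and proves soundness. Completeness takes
Sections~\ref{s:ticks} to~\ref{s:compl}. Section~\ref{s:mc} draws the conclusions
for model checking.

\section{Patterns and Counting Automata}\label{s:pat}

Trees are labelled by a finite ranked alphabet $\Sigma$ and may have additional
leaves~$\bot$. The relation $s\sqsubseteq\T$, ``the finite tree $s$ is a
\emph{minor} of $\T$'', is the least one such that $\bot\sqsubseteq\T$, that
$s\sqsubseteq\T_i$ implies $s\sqsubseteq\la(\T_1,\ldots,\T_r)$, and that
$s_i\sqsubseteq\T_i$ for all $i$ implies
$\la(s_1,\ldots,s_r)\sqsubseteq\la(\T_1,\ldots,\T_r)$.

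\begin{defi}[Patterns]
Patterns are given by $P::=\bot\mid\la(P_1,\ldots,P_r)\mid C^*P$. The
\emph{gadget} $C$ starts with a letter and is built from letters, patterns and
$m\geq1$ holes $\Box$, numbered $1,\ldots,m$. If $m\geq2$, the pattern after the
star must be $\bot$. We put $\bot[n]=\bot$,
$\la(P_1,\ldots,P_r)[n]=\la(P_1[n],\ldots,P_r[n])$ and
$(C^*P)[n]=C[n]^n(P[n])$, where each iteration fills all holes. Finally,
\[\|\T\|_P=\sup\{n\mid P[n]\sqsubseteq\T\}\in\mathbb N\cup\{\infty\},
\qquad\sup\emptyset=0.\]
\end{defi}

Note that $P[n]\sqsubseteq P[n+1]$. The next lemma, essentially from~\cite{GS},
shows that patterns suffice to describe all minor-closed sets. Let $I_P$ be the set
of minors of the trees $P[n]$.

\begin{lem}\label{lem:ideals}
Every minor-closed set of finite trees is a finite union of sets $I_P$.
\end{lem}
\begin{proof}
The order $\sqsubseteq$ is a well-quasi-order~\cite{Kru}. So minor-closed sets are
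finite unions of ideals, and we may use induction on ideals $I$. For each letter
$\la$, write $\{\vec s\mid\la(\vec s)\in I\}$ as a finite union of products
$J_1\times\dots\times J_r$ of ideals. In $\la(J_1,\ldots,J_r)$ replace $J_i$ by a
hole if $J_i=I$, and by a pattern otherwise. We obtain finitely many gadgets and
patterns, to which we add $\bot$, and $I$ consists of the minors of their
compositions. If there is no gadget we are done. If some gadget has two holes, use
it to turn every pattern except $\bot$ into a gadget. Now compose all gadgets into
one gadget $C$. Then $I$ is the union of the $I_{C^*Q}$ for the remaining
patterns~$Q$. Being an ideal, it equals one member of the union.
\end{proof}

\begin{defi}[The logic $\MSOK$]
We take MSO with variables for arbitrary sets and variables for finite sets. For
sets $\vec X=X_1,\ldots,X_k$ of nodes let $\T\otimes\vec X$ be the corresponding
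tree over $\Sigma\times\{0,1\}^k$. If $P$ is a pattern over this alphabet, and
$\vec X$ and all free variables of $\varphi$ range over finite sets, then
$\K_P\vec X.\varphi$ is a formula. It holds if for every $n$ there are finite
$\vec X$ satisfying $\varphi$ with $P[n]\sqsubseteq\T\otimes\vec X$.
\end{defi}

\begin{rem}\label{rem:U}
The quantifiers of \cite{Par20,BP} say that $\varphi$ has witnesses in which all
of $X_1,\ldots,X_k$ are arbitrarily large. By Lemma~\ref{lem:ideals} this means that
$\K_P\vec X.\varphi$ holds for some $P$ in which each $X_i$ marks a letter inside a
gadget. Choose $k$ such letters, their innermost stars, and one hole of each of these
stars. Unfold all other stars once, and keep only the chosen symbols and the letters
where the paths to them branch. The new pattern has at most $6k$ letters and stars
and still has the property. So these quantifiers are finite disjunctions of ours.
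In particular, the restriction to finite free variables cannot be dropped, since
unrestricted MSO+$\mathsf U$ is undecidable on $(\mathbb N,<)$~\cite{BPT}.
\end{rem}

Fix a pattern $P$.

\begin{defi}[Counting automaton]
The \emph{control states} are $\bot$ and the occurrences of subterms in $P$. Those on
a path from the root of a gadget to one of its holes are \emph{open}. At a letter, any
state may move to one child and send $\bot$ to the others. At the letter $\la$, the
state $\la(q_1,\ldots,q_r)$ may also send $q_i$ to the $i$-th child. The state $\bot$
accepts every tree, and no other state accepts the leaf $\bot$. For each star $C^*Q$
there are three kinds of silent moves, called \emph{ticks}:
\[C^*Q\to C\ \ (\text{start}),\qquad\Box\to C\ \ (\text{step}),\qquad
\Box\to Q\ \ (\text{stop}),\]
where $\Box$ is a hole of $C$.

At \emph{level} $N$, open states carry a \emph{height} in $[0,N]$, which only ticks
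change. A tick is \emph{legal} if the height drops by at most one. Here the height
before a start counts as $N+1$, and the height after a stop as $-1$.
\end{defi}

\begin{lem}\label{lem:aut}
If a finite tree $s$ is accepted from $P$ at level $N$ using legal ticks only, then
$P[N]\sqsubseteq s$.
\end{lem}
\begin{proof}
Induction on the run. A state $Q$ that is not open guarantees the minor $Q[N]$. An
open state $D$ of $C^*Q$ with height $n$ guarantees $D[N]$ with its holes filled by
$C[N]^n(Q[N])$.
\end{proof}

\section{Recursion Schemes and Their Evaluation}\label{s:terms}

We call simple types \emph{sorts}. The ground sort $\iota$ has order $0$, and the order
of $\rho_1\to\dots\to\rho_r\to\iota$ is one more than the largest order of the
$\rho_i$. \emph{Terms} are written in long form $\lambda\vec x.HA_1\ldots A_r$ with a
body of ground sort. The list $\vec x$ may be empty, the $A_i$ are terms, and the head
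$H$ is a variable, a letter, $\bot$ or a term. A term is \emph{normal} if no head in
it is a term.

\begin{defi}
A \emph{recursion scheme} has finitely many sorted non-terminals and an equation
$F\vec x=t_F$ for each of them, where $t_F$ is a ground applicative combination of
letters, non-terminals and $\vec x$. An \emph{expression} is an applicative
combination of letters and non-terminals. A ground expression $t$ unfolds to a tree
$\T(t)$, with $\bot$ for divergence. The scheme generates $\T(S)$ for a designated
$S$.
\end{defi}

A \emph{program} is a list $f_1:=A_1;\ldots;f_l:=A_l$, where $A_j$ is a normal term
with free variables among $f_1,\ldots,f_{j-1}$ and $f_l$ is ground. It stands for the
term
\[M=\lambda().(\lambda f_1.\cdots(\lambda f_l.f_l)A_l\cdots)A_1,\]
whose normal form $\nf(M)$ is a finite tree.

Fix a scheme. For a ground expression $t$, the program $\Pi_n(t)$ starts with $n+1$
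\emph{layers}. They define $F^0:=\lambda\vec x.\bot$, and $F^{i+1}$ by the equation
of $F$ in terms of layer $i$. Then comes one definition for each subexpression of $t$,
namely the long form of a letter, of some $F^n$, or of an application $ff'$. Clearly
\begin{equation}\label{eq:approx}
\|\T(t)\|_P=\sup_n\|\nf(\Pi_n(t))\|_P .
\end{equation}
Up to renaming, these programs use finitely many right-hand sides, and we consider
only programs made from them. Let $e\geq1$ bound all orders and arities in their
terms $M$.

A \emph{configuration} is a closed ground application $(\lambda\vec x.B)\vec A$. If the
head of $B[\vec A/\vec x]$ is a term, this is the next configuration. If the head is a
letter, its arguments are the next configurations. Starting from $M$ we get a finite
\emph{evaluation tree}.

We make the evaluation linear, as in~\cite{ER}. Each argument is replaced by a
\emph{bag} holding one copy for each use. A step substitutes the members of the $i$-th
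bag bijectively for the occurrences of $x_i$. Bags may be empty, and those of letters
are singletons. The linear version of $M$ is constructed backwards from the leaves:
given a linear version of $B[\vec A/\vec x]$, pull out the copies of $A_i$ that replace
$x_i$ and collect them in a bag. Every abstraction of the linear term then heads exactly
one configuration.

\begin{defi}
The abstractions of the linear term are called \emph{points}. We identify them with the
nodes of the evaluation tree, write $p\leq q$ if $p$ is an ancestor of $q$ or equal to
it, and put $\Fut(p)=\{q\mid p\leq q\}$. Let $\Arg(p)$ consist of the members of the bags
in the configuration at $p$. Let $R(p)$ be the set of points in its head, including
$p$. We say that $p$ \emph{owns} these points. A point is \emph{pending} at $p$ if it is a
closed subterm of the configuration at $p$. The \emph{host} of a point is the abstraction
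immediately enclosing it in the linear version of $M$.
\end{defi}

A closed subterm stays unchanged until it is evaluated. The head of a configuration arises
from a subterm of the linear term by substituting closed terms. This gives three facts.
\begin{enumerate}[(E1)]
\item $\Fut(p)$ is the disjoint union of $R(p)$ and the sets $R(w)$, $w\in\Arg(p)$. These
$w$ have smaller order than $p$. We call these sets, and the complement of $\Fut(p)$, the
\emph{classes} at $p$.
\item The sets $R(u)$ for $u$ pending at $p$ are nested or disjoint, and each lies in one
class. Such a $u$ is pending throughout $[p,u]$.
\item The host of $w\in\Arg(p)$ is the predecessor of $p$. If a point $u$ owns a point $w$
but not its host, then $R(w)\subseteq R(u)$.
\end{enumerate}

Suppose that $u$ owns exactly one of two points $x,y$. The \emph{chain} of $u$ for $x,y$
starts with $u_0=u$. As long as $u_i\leq x$ and $u_i\leq y$, let $u_{i+1}\in\Arg(u_i)$ be the
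owner of the one not owned by $u_i$. Every member owns exactly one of $x,y$, and the orders
decrease.

\begin{lem}\label{lem:chain}
If $x<y$, the chain ends in $(x,y]$. If $p\leq x$, $p\leq y$ and $u$ is pending at some point
$\leq p$, then the chain has a first member $\geq p$, and it is pending at $p$.
\end{lem}
\begin{proof}
Every member is an ancestor of $x$ or of $y$, and the last is not an ancestor of both.
Moreover, $u_{i+1}$ is pending throughout $[u_i,u_{i+1}]$.
\end{proof}

\section{Finitary Semantics, Proof System and Soundness}\label{s:sem}

At level $N$, a \emph{type} of sort $\rho_1\to\dots\to\rho_r\to\iota$ is a tuple
$(q;\Phi_1,\ldots,\Phi_r)$. Here $q$ is a state, with a height if it is open, and $\Phi_i$ is a
set of types of sort $\rho_i$. A context $\Gamma$ gives each variable a set of types. A
letter, or $\bot$, has the types $(q;\{q_1\},\ldots,\{q_r\})$ given by its transitions. There
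are two rules.
\begin{itemize}
\item $\Gamma\vdash H\vec A:q$, if $H$ has a type $(q;\vec\Phi)$ in $\Gamma$ and
$\Gamma\vdash A_i:\tau$ for all $i$ and $\tau\in\Phi_i$.
\item $\Gamma\vdash\lambda\vec x.B:(q;\vec\Phi)$, if $\Gamma,\vec x:\vec\Phi\vdash B:q'$, where
$q'=q$ or $q\to q'$ is a legal tick.
\end{itemize}
The number of types grows with $N$. The semantics picks out finitely many families of them.

\begin{defi}[Schemas of width $c$]
A \emph{type schema} $\tau$ consists of a control state, an index $i\leq c$, and set schemas
$\Xi_1,\ldots,\Xi_r$ for the argument sorts. At $\vec\alpha\in[0,N]^c$ it denotes
$\tau(\vec\alpha)=(q;\Xi_1(\vec\alpha),\ldots,\Xi_r(\vec\alpha))$, where $q$ has height
$\alpha_i$ if it is open. A \emph{set schema} $\Xi$ is a set of pairs $(E,\tau)$, where $E$ is a
set of equations among $2c$ variables. It denotes
\[\Xi(\vec\alpha)=\{\tau(\vec\beta)\mid(E,\tau)\in\Xi,\ \vec\beta\in[0,N]^c,\
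(\vec\alpha,\vec\beta)\text{ satisfies }E\}.\]
\end{defi}

For each sort there are finitely many schemas of width $c$, and they do not depend on~$N$.
A schema of smaller width can be regarded as one of width $c$.

\begin{defi}
Let $A$ be a right-hand side with free variables $f_1,\ldots,f_k$, and let
$\Xi_0,\ldots,\Xi_k$ be set schemas. A tuple $(N,\vec\alpha_0,\ldots,\vec\alpha_k)$ is
\emph{correct} if, at level $N$,
\[f_1:\Xi_1(\vec\alpha_1),\ldots,f_k:\Xi_k(\vec\alpha_k)\vdash A:\tau\qquad
\text{for all }\tau\in\Xi_0(\vec\alpha_0).\]
It is \emph{robust} if its image under every monotone surjection $[0,N]\to[0,N']$ is correct. A
\emph{rule} for $A$ consists of such schemas and finitely many constraints
$\gamma\leq\gamma'+d$, where $d\in\mathbb N$ and $\gamma,\gamma'$ are among $0$, $N$ and the
parameters. We require that every tuple satisfying the constraints is correct.
\end{defi}

\begin{exa}
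Let $P=\la(\Box,\Box)^*\bot$, and let $\Phi_\alpha$ consist of the two holes with height
$\alpha$. The set $\Xi(\alpha)=\{(P;\{(P;\Phi_\alpha)\})\}$ describes functions that hand a
binary tree of height $\alpha$ to their continuation. The term
$\lambda k.f(\lambda x.f(\lambda y.k(\la\,x\,y)))$ has a rule that leads from $f:\Xi(\alpha)$ to
$\Xi(\alpha')$ under the constraint $\alpha'\leq\alpha+1$.
\end{exa}

\begin{lem}\label{lem:rules}
Given $c$, one can compute a finite set of rules such that every robust tuple satisfies the
constraints of one of them, with the same term and schemas.
\end{lem}
\begin{proof}
Fix the term and the schemas. Unfolding the typing rules along the normal term gives a
Presburger formula for correctness, since choosing a type from a set schema means choosing one
of finitely many pairs and $c$ numbers. Fix also an ordering of the parameters, and describe a
tuple by the gaps between consecutive values from $0$ to $N$. Monotone surjections produce
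exactly the smaller gap vectors. So the robust vectors form a downward closed Presburger set. By
Dickson's lemma it is a finite union of sets given by upper bounds on some gaps, and we find
such a union by search. The ordering and the upper bounds are constraints of the required form.
\end{proof}

\begin{defi}[Proofs]
A \emph{proof} for a program assigns a set schema to every variable, with $\{P\}$ for the last
one, and a matching rule from Lemma~\ref{lem:rules} to every definition. Its graph has the
symbols $0$ and $N$ and the $c$ parameters of each variable as vertices. Each constraint
$\gamma\leq\gamma'+d$ is an edge from $\gamma'$ to $\gamma$ of weight $d$. The \emph{value} of
the proof is the distance from $0$ to $N$, possibly $\infty$.
\end{defi}

\begin{thm}[Soundness]\label{thm:sound}
If a program $M$ has a proof of value at least $n$, then $P[n]\sqsubseteq\nf(M)$.
\end{thm}
\begin{proof}
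Give each vertex its distance from $0$, cut off at $n$. This satisfies all constraints with
$N=n$, so $\vdash M:P$ at level $n$. Typing is preserved by substitution. Induction on the
evaluation tree therefore turns the typing into an accepting run with legal ticks, and
Lemma~\ref{lem:aut} applies.
\end{proof}

The next three sections prove the converse.

\begin{thm}[Completeness]\label{thm:complete}
From $P$ and $e$ one can compute a width $c$ with the following property. For every $N$ there is
an $L$ such that every program $M$ with $P[L]\sqsubseteq\nf(M)$ has a proof of value at least $N$.
\end{thm}

\section{Placing the Ticks}\label{s:ticks}

A \emph{run} on $\Fut(v)$ enters each point in a control state, may perform one tick there, and
then passes to the successor or takes a transition at a letter. Runs have no heights. A point
where a tick is performed is itself called a tick. From a start or step tick $x$, the $i$-th hole
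of the gadget leads to a next tick $x\cdot i$, the $i$-th \emph{child} of $x$. The trees formed in
this way are the \emph{instances} of the stars. An instance of a star lying inside a gadget
\emph{hangs} at the tick that began this copy of the innermost such gadget. Different instances of
the same star have incomparable roots.

\begin{defi}
A \emph{realisation of size $n$} is a run from $P$ on the whole evaluation tree in which all
instances are complete trees of height $n$ and all ticks lie strictly below the point
$\lambda f_l$.
\end{defi}

If $P[n+1]\sqsubseteq\nf(M)$, there is a realisation of size $n$: skip the first copy of each
gadget, and tick at the arguments of letters that correspond to holes. We call a realisation
\emph{large} if its size tends to infinity with $L$, uniformly in the program. We shall replace
one large realisation by another a number of times that depends only on $P$, $e$ and $N$.

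An \emph{embedding} of complete $m$-ary trees maps the $i$-th child of a node to, or below, the
$i$-th child of its image. Choose an embedded tree in each instance that hangs nowhere, and
continue with the instances hanging at its inner nodes. Since the automaton can skip letters, the
chosen ticks form a \emph{sub-realisation}.

The \emph{closure} of a tuple of ticks is obtained by repeatedly adding meets within an instance,
and the tick at which an instance hangs. Two tuples have the same \emph{shape} if the
correspondence between them extends to a bijection of the closures that preserves stars, membership
in the same instance, hanging, and the relations $y\geq x\cdot i$ within instances.

We use Deuber's theorem~\cite{Deu}; see also~\cite{Sol}. Given $m,k,n$ and a number of colours,
every colouring of the embeddings of the complete $m$-ary tree of height $k$ into a sufficiently
high one is constant inside some embedded tree of height $n$.

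\begin{lem}\label{lem:ramsey}
Colour the $k$-tuples of ticks of a large realisation with a fixed number of colours. Then there is
a large sub-realisation on which the colour depends only on the shape.
\end{lem}
\begin{proof}
Consider first one instance. A tuple of a given shape that is not too close to the leaves sits at
fixed addresses of an embedded tree of fixed height. Apply Deuber's theorem once for each shape and
remove the lowest levels.

In general, list the instances so that each comes after the one at which it hangs. Cut them down so
that each is very high compared with the total size of the earlier ones. Treat them from last to
first, maintaining that the colour of a tuple depends only on its shape and on the part of its
closure in untreated instances. To treat an instance, colour a tuple of its ticks by the function
that gives the colour for each shape and each choice of ticks in earlier instances. The number of
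these functions is bounded in terms of the earlier sizes, so the first case applies.
\end{proof}

We refer to this as making a property \emph{homogeneous}. Homogeneity passes to sub-realisations,
and so do the conclusions of the next two lemmas.

\begin{lem}\label{lem:good}
There is a large realisation in which every point owns an initial or a final segment, possibly
empty, of every branch of every instance.
\end{lem}
\begin{proof}
Assume this for points of order less than $k$. We achieve it for order at most $k$.

\emph{Step 1. A point $u$ of order $k$ owns an interval of each branch.} Otherwise a tick between
two ticks of $u$ is owned by a member of $\Arg(u)$. By assumption that member owns one of the two
as well, contradicting (E1).

\emph{Step 2. We may assume that a point of order $k$ owning two ticks of a branch owns an end of
it.} For $x_1<x_2<x_3<x_4$ on a branch, make homogeneous the property that some point of order $k$
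owns $x_2,x_3$ but not $x_1,x_4$. Suppose it holds for some shape. Take two tuples of this shape with
\[x_1<x_2<x_1'<x_2'<x_3<x_4<x_3'<x_4',\]
and witnesses $u,u'$. They are distinct ancestors of $x_2'$. If $u<u'$, the chain of $u$ for
$x_3,x_4$ has a member $w$ of order less than $k$ pending at $u'$. It owns exactly one of $x_3,x_4$,
and hence an end of the branch. As $u'$ owns both, (E2) gives $R(w)\subseteq R(u')$. But the interval
of $u'$ contains no end. If $u'<u$, argue in the same way with the chain of $u'$ for $x_1',x_2'$.

Now fix a branch $y_1<\dots<y_n$. Call a point \emph{light} if it has order at most $k$ and owns
neither $y_1$ nor $y_n$. It then owns at most one $y_i$, and none if its order is less than $k$. Call
a point \emph{hidden} if a light point owns it, and \emph{visible} otherwise. The root is visible.

\emph{Step 3. Each interval $[y_i,y_{i+1}]$ contains a visible point.} For hidden $p\leq y_n$ let
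$Z(p)$ be the set of those $y_j$ that occur in the configuration at $p$ outside all visible
abstractions. We show $|Z(p)|\leq1$ by induction along the path. Let $q$ be the predecessor of $p$.
If $q$ is hidden, then $Z(p)\subseteq Z(q)$.

If $q$ is visible, take a light owner $u$ of $p$. Its chain for $q,p$ ends at $p$, so $p$ has order
at most $k$. By (E3), a hidden member of $\Arg(p)$ is light. As its order is less than $k$, it owns
no $y_j$. Hence $Z(p)\subseteq R(p)$. If the host $q'$ of $p$ is visible, (E3) gives
$R(p)\subseteq R(u)$. If $q'$ is hidden, then $Z(p)\subseteq Z(q')$, because $p$ is closed after the
step at $q'$ and does not change afterwards. This proves $|Z(p)|\leq1$.

An abstraction enclosing $y_{i+1}$ in the configuration at $y_i$ lies in $[y_i,y_{i+1}]$. If this
whole interval were hidden, $Z(y_i)$ would contain both $y_i$ and $y_{i+1}$.

\emph{Step 4. Let $p\in[y_i,y_{i+1}]$ be visible and let $u$ have order at most $k$. (a) If $u$ owns
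$p$, it owns $y_i$ or $y_{i+1}$. (b) If it owns both, it owns $p$.} We use induction on the order of
$u$. If (b) fails, the member of $\Arg(u)$ owning $p$ violates (a). Suppose (a) fails. Then some
$w\in\Arg(u)$ owns $y_{i+1}$. By (b) it does not own $y_i$, so it owns $y_{i+1},\ldots,y_n$. Since
$u$ is not light, it owns $y_1$. Then another member of $\Arg(u)$ owns $y_i$ but neither end of the
branch, which is impossible.

\emph{Step 5. Moving the ticks.} For a tick $x$, fix a branch through $x\cdot1\cdot1$ and choose
$p(x)\in[x,x\cdot1]$ visible for it. Then $p(x)$ is visible for every branch through
$x\cdot1\cdot1$. Indeed, by Step~4 an owner of order at most $k$ owns either the root of the instance,
or both $x\cdot1$ and $x\cdot1\cdot1$. So it is light for none of these branches.

Starting with the root $x$ of each instance, take $p(x)$ as a new tick, let it use the gadget of
$x\cdot1\cdot1$, and give it the children $p(x\cdot1\cdot1\cdot i)$. The size is divided by about
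three. On each branch, light points own no new ticks. By Step~4, the other points of order at most
$k$ own initial or final segments.
\end{proof}

A set of ticks is \emph{split} at $p$ if it meets two classes at $p$. Let $\nu$ be one more than the
number of stars in $P$.

\begin{lem}\label{lem:split}
We may assume in addition that at most $\nu$ instances are split at any point.
\end{lem}
\begin{proof}
At most one instance meets $\Fut(p)$ without being contained in it. So it suffices to exclude that
two instances of the same star lie in $\Fut(p)$ and are both split at $p$. For two pairs of ticks,
consider the earliest common ancestor at which both pairs are split. Make its existence homogeneous,
and also the comparison of two such points.

A split instance contains a split pair of a tick and a child. If the situation occurs, homogeneity
therefore gives branches $(y_a)$ and $(y'_b)$ of the two instances, each going in a constant direction,
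such that for all $a,b$ the pairs $y_a,y_{a+1}$ and $y'_b,y'_{b+1}$ have such a point $p(a,b)$. All
these points lie on the path above both roots.

For even indices $a\neq a'$ and $b\neq b'$, the truth of $p(a,b)\leq p(a',b')$ depends only on the signs
of $a'-a$ and $b'-b$. Of two opposite sign vectors, at least one makes it true. So two sign vectors that
agree in one coordinate, say the second, make it true. Moving $b$ steadily in that direction, we get
a long sequence $p_0\leq p_1\leq\cdots$ whose first indices are some $a$ and then alternately below and
above $a$.

Some point pending at $p_0$ owns exactly one of $y_a,y_{a+1}$. By Lemma~\ref{lem:good}, each member of
its chain owns either the branch up to $y_a$ or the branch from $y_{a+1}$ on. The first member
$\geq p_j$ is pending at $p_j$, so its side of the branch is not split there. Hence this member changes
with every $j\geq1$. But the chain has at most $e+1$ members.
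\end{proof}

\section{The Canonical Semantics}\label{s:can}

We now read types off a run. They will have a parameter wherever ownership changes between consecutive
ticks. In a branching instance there can be unboundedly many such places. The remedy is to derive the
type of one subtree and to reuse it for a sibling held in the same bag. Until that bag is reached, the
ticks of the sibling are inactive and need no parameters.

\begin{defi}
A \emph{schedule} $\sigma$ at $v$ is a run on $\Fut(v)$ with a partial map $\act$ from ticks to points
$>v$, such that $y$ is owned by a member of $\Arg(\act(y))$. We say that $y$ is \emph{activated} at
$\act(y)$. It is \emph{active} at $p$ unless $\act(y)>p$. The restriction of $\sigma$ to $w\geq v$
forgets the activations that are not $>w$.

A \emph{segment} consists of a start or step tick, its \emph{top}, and the children of that tick. If the
run begins in an open state, the first ticks reached from it through open states form a segment without
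top. A point entered in an open state \emph{lies in} the segment of that state. A \emph{height
assignment} $h$ at level $N$ maps the segments to $[0,N]$.

For $z\leq w$, let $\partial_z(w)$ be the set of segments $K$ such that $w$ owns a tick of $K$ active at
$z$, except those where $w$ owns the top and all children active at $w$.
\end{defi}

Fix $c\geq1$. The following notions are defined simultaneously, from the leaves of the evaluation tree
towards its root.

\begin{defi}\label{def:can}
The \emph{canonical type} is $\theta(v,\sigma,h)=(q;\Phi_1,\ldots,\Phi_r)$. Here $q$ is the state in
which $v$ is entered, with its height, and $\Phi_i$ is the union of the sets $\Theta_v(w,\sigma,h)$
for $w$ in the $i$-th bag of $v$.

For $z\leq w$, the set $\Theta_z(w,\sigma,h)$ consists of the types $\theta(w,\sigma',h')$ of all
\emph{variants}. A variant is an admissible schedule $\sigma'$ at $w$ with heights $h'$, such that each
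tick $y\in R(w)$ of $\sigma'$ satisfies the following.
\begin{enumerate}[(V1)]
\item It is a tick of $\sigma$ of the same kind, and $\sigma$ does not activate it in $(z,w]$.
\item It has the same children in both schedules. It and its children have the same activations in
$\sigma'$ as in the restriction of $\sigma$ to $w$. If its parent in $\sigma$ belongs to $R(w)$, then this
parent is a tick of $\sigma'$.
\item If it is active at $w$, then $h$ and $h'$ give the same heights before and after it.
\end{enumerate}
We say that the variant \emph{keeps} these ticks.

A schedule $\sigma$ at $v$ is \emph{admissible} if the following hold for all $z\geq v$.
\begin{enumerate}
\item[(A1)] The segment in which $z$ lies, if any, and the segments in $\partial_z(w)$ for $w\in\Arg(z)$
number at most $c$ altogether.
\item[(A2)] If $z>v$ has the predecessor $z^-$, then for every bag of $z$, every level and every $h$,
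\[\textstyle\bigcup_w\Theta_z(w,\sigma,h)\subseteq\bigcup_w\Theta_{z^-}(w,\sigma,h),\]
where $w$ ranges over the bag.
\end{enumerate}
\end{defi}

Condition (A2) says that the ticks activated at $z$ provide no new types. Restrictions of admissible
schedules are admissible. Conditions (V1)--(V3) compose: if $(\sigma',h')$ is a variant for
$\Theta_z(w,\sigma,h)$ and $R(w_1)\subseteq R(w)$, then
\begin{equation}\label{eq:trans}
\Theta_w(w_1,\sigma',h')\subseteq\Theta_z(w_1,\sigma,h).
\end{equation}

\begin{lem}\label{lem:schema}
The following hold with schemas of width $c$ that are independent of the level and of $h$.
\begin{enumerate}[(a)]
\item For admissible $\sigma$, the type $\theta(v,\sigma,h)$ is a type schema evaluated at the heights of
the segments listed in (A1) for $v$.
\item If $|\partial_z(w)|\leq c$, then $\Theta_z(w,\sigma,h)$ is a set schema evaluated at the heights of
$\partial_z(w)$. If we allow only variants whose kept ticks lie in a set $Y$, then $\partial_z(w)$ may be
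replaced here by those of its segments that meet $Y$.
\end{enumerate}
\end{lem}
\begin{proof}
Induction on the sort. Part (a) follows from (b) for the argument sorts. For (b), fix one of the finitely
many admissible $\sigma'$ satisfying (V1) and (V2). By (a), $\theta(w,\sigma',h')$ is a type schema in at
most $c$ values of $h'$. Condition (V3) is a set of equations $h'(K')=h(K)$, where $K$ contains a kept tick
active at $z$.

Suppose $K\notin\partial_z(w)$. Then $w$ owns the top of $K$ and its children active at $w$. By (V2), the
top is kept and $K'$ has the same ticks as $K$. So $K'$ is equated with no other segment, and it is not
listed in (A1) for $w$. The equation therefore has no effect. After eliminating the other irrelevant
values of $h'$, the remaining equations give a pair $(E,\tau)$. Collect these pairs for all $\sigma'$.
\end{proof}

Write $|w|$ for the subterm of $M$ of which the point $w$ is a copy.

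\begin{lem}\label{lem:typing}
Let $\sigma$ be admissible at $v$. Assume that $h$ makes legal every tick that is active at $v$ and lies
within $v$ in the linear version of $M$. Let $\Gamma$ assign to each variable free in the body of $|v|$ the
union of the sets $\Theta_v(w_1,\sigma,h)$, where $w_1$ ranges over the points substituted for it in $v$.
Then
\begin{enumerate}[(a)]
\item $\Gamma\vdash|w|:\tau$ for every $w$ with host $v$ and every $\tau\in\Theta_v(w,\sigma,h)$;
\item $\Gamma\vdash|v|:\theta(v,\sigma,h)$.
\end{enumerate}
\end{lem}
\begin{proof}
Induction on the linear term. For (a), let $\tau$ come from the variant $(\sigma',h')$. A tick of
$\sigma'$ within $w$ that is active at $w$ is, by (V1) and (V2), a tick of $\sigma$ active at $v$. By (V3) it
is legal. So (b) applies to $w$. Every $w_1$ substituted for a free variable of $w$ has
$R(w_1)\subseteq R(w)$, so by \eqref{eq:trans} the context needed is contained in $\Gamma$.

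For (b), note that $\Gamma$ gives the variables bound by $v$ the argument sets of $\theta(v,\sigma,h)$, and
that a tick at $v$ is legal. Let $z$ be a successor of $v$. No tick in $R(z)$ is activated at $z$. Hence the
restriction of $\sigma$ is a variant, and $\theta(z,\sigma,h)\in\Theta_v(z,\sigma,h)$. If the head of the
body is a letter or $\bot$, the successors are its arguments, and (a) types them. Otherwise $z$ is the head.
It has the type $\theta(z,\sigma,h)$ by (a), or by the definition of $\Gamma$ if it replaces a variable. Its
arguments have the required types by (A2) and (a).
\end{proof}

\section{Proof of Completeness}\label{s:compl}

It remains to find an admissible schedule. We start from a large realisation as in Lemmas~\ref{lem:good}
and~\ref{lem:split}. By the former, a point that owns a tick but not the root of its instance owns all
ticks of the instance below that tick.

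\begin{defi}
Let $i\neq j$ be holes of a star. An \emph{$(i,j)$-comb} of length $r$ consists of ticks
$x_1,y_1,\ldots,x_r,y_r$ of one instance with $x_{a+1}\geq x_a\cdot i$ and $y_a\geq x_a\cdot j$. It is
\emph{separated at order $k$} if there are distinct members $u_1,\ldots,u_r$ of one bag, of order $k$, such
that $u_a$ owns $y_a$.
\end{defi}

\subsection*{The constants}
Let $m\geq2$ bound the number of holes of a gadget. For $r\geq1$ put
\[c_0=(er+1)^e,\qquad c_1=1+e\,m^{m^2(2c_0+2)},\qquad c(r)=1+(\nu c_1+1)^{e+1}.\]
Let $\chi$ bound the number of set schemas of width $c(r)$ in any one sort. Let $s(a)$ bound the number of
shapes of a comb of length $a$ extended by one tick. Choose $r^+>r$ such that in every colouring of
$1,\ldots,r^+$ with $\chi+1$ colours, some $a$ is followed by more than $s(a)$ indices of its own colour.
Such a number can be computed: if no $a$ has this property, the first occurrence of a colour bounds its number
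of occurrences, and these numbers bound the first occurrence of the next colour.

Let $J$ be the number of choices of a star, holes $i\neq j$ and an order $k\leq e$. Put $r_0=1$ and
$r_{n+1}=r_n^+$. \emph{The width in Theorem~\ref{thm:complete} is $c(r_J)$.}

Make separation homogeneous for all lengths up to $r_{J+1}$. Parts of separated combs are separated. So for
each of the $J$ choices there is at most one $n$ such that length $r_n$ is separated and length $r_{n+1}$ is
not. Hence there is an $r\in\{r_0,\ldots,r_J\}$ such that, for every choice, either no comb of length $r$ is
separated or all combs of length $r^+$ are. Fix this $r$, and use Section~\ref{s:can} with $c=c(r)$. Call
$(i,j)$ a \emph{conflict} if the second case occurs at some order, and let $\kappa(i,j)$ be the least such
order.

\subsection*{Twins}
In a realisation of size $N+1$, the \emph{cone} of a tick $x$ is the set of ticks $\geq x$. In our large
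realisation, a cone is any set of ticks having the shape of such a set. For a cone $Y$ with root $x$, let
$Y_i$ be its subcone at the $i$-th child.

A point $u$ \emph{holds} $Y_i$ if it owns all ticks of $Y_i$ in the instance of $x$, does not own $x$, and owns
all or none of each other instance in $Y_i$. Suppose activations are given in $Y_i$, and consider the types in
$\Theta_u(u,\cdot,\cdot)$ of the variants that keep ticks of $Y_i$ only. For these, (V1)--(V3) refer to nothing
outside $Y_i$ except the height before its root. By Lemma~\ref{lem:schema}(b) they are given by a set schema in
that one height. We call this function of the level and the height the \emph{offer} $\Off(u,Y_i)$. There are at
most $\chi$ offers in each sort.

\begin{defi}
\emph{Twins} for a cone $Y$ with root $x$ and a conflict $(i,j)$ consist of a point $p(x,i,j)$ and distinct
members $u,u'$ of one of its bags, of order $\kappa(i,j)$, such that
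\begin{enumerate}[(T1)]
\item $u$ holds $Y_j$, and $u'$ holds $Y_i$;
\item every tick of the realisation owned by $u'$ is $\geq x\cdot i$;
\item $\Off(u,Y_j)=\Off(u',Y_i)$.
\end{enumerate}
Given twins for all conflicts at $x$, go through the conflicts in an order in which descendants among the points
$p(x,i,j)$ come before ancestors. If neither $i$ nor $j$ has been eliminated when $(i,j)$ is reached,
\emph{eliminate} $i$ at $p(x,i,j)$, with \emph{source} $j$. A tick $y$ is activated at the latest point at which
a hole on the way to $y$ in its instance is eliminated, if there is one. In (T3), the activations are those coming
from twins inside $Y_j$ and $Y_i$.
\end{defi}

The definition is recursive in the size of the cone. The points $p(x,i,j)$ of conflicts sharing a hole have a common
descendant, and so are comparable. Hence the procedure ensures two things.
\begin{enumerate}[(G1)]
\item For every conflict $(i,j)$, one of $i,j$ is eliminated at a point $\geq p(x,i,j)$.
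\item If $i$ is eliminated at $p$ with source $j$, and $j$ is eliminated too, then this happens later in the procedure
and at a point $\leq p$.
\end{enumerate}

\begin{lem}\label{lem:twins}
We may assume that twins are fixed for every conflict and every cone whose root has children in the cone.
\end{lem}
\begin{proof}
For each conflict and each comb of length $r^+$, fix separating points $u_1,\ldots,u_{r^+}$ of order $\kappa(i,j)$.
Make homogeneous the property of a comb and a tick that $u_a$ owns the tick. Now treat the shapes of cones in order
of size. For the current shape and a conflict $(i,j)$, make the existence of twins homogeneous. It then suffices to
find twins for \emph{one} cone of this shape.

Take an $(i,j)$-comb of length $r^+$ far from the leaves. For each $a$, choose a cone $Y^a$ at or below $y_a\cdot1$
with the shape of a child cone. All ticks there that belong to the same star have the same shape over the comb. So
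$u_a$ owns all or none of each instance in $Y^a$. At most one $u_a$ owns the root of the comb's instance, and we give
this index a colour of its own. Every other $u_a$ owns all of this instance below $y_a$, and we colour $a$ by
$\Off(u_a,Y^a)$.

Choose $a$ followed by more than $s(a)$ indices of its colour. The ticks that are not $\geq x_a\cdot i$ have at most
$s(a)$ shapes over the comb, since their shape is determined by the first $a$ pairs. The sets $R(u_b)$ are disjoint, so
by homogeneity each of these shapes is owned by at most one $u_b$. Hence some $b>a$ of the same colour owns none of
them.

Form a cone with root $x_a$, with $Y_j=Y^a$ and $Y_i=Y^b$, and with its other parts chosen arbitrarily. Put $u=u_a$
and $u'=u_b$. Then $u$ does not own $x_a$, as it would otherwise own $y_b$. The other conditions hold by construction.
\end{proof}

Take a sub-realisation of size $N+1$. Together with the activations given by its twins, it is a schedule $\sigma$ at
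the root. If a child is active at a point, so is its parent.

\begin{lem}\label{lem:count}
For every point $p$ and every instance, at most $c_1$ members of $\Arg(p)$ own a tick of the instance that is active
at $p$.
\end{lem}
\begin{proof}
Suppose there are more. Discard the owner of the root, keep $m^{m^2(2c_0+2)}$ members of one bag, and choose an
active tick from each. These ticks form an antichain. Repeatedly pass to their meet, keep the ticks in a most populous
direction, and record one tick in another direction. By the pigeonhole principle, $2c_0+2$ recorded ticks are the $y_a$
of an $(i,j)$-comb. It is separated and has length at least $r$, so $(i,j)$ is a conflict.

Let $a=c_0+1$. Both $y_a$ and $y_{a+1}$ are active at $p$, so $p(x_a,i,j)\leq p$ by (G1). The corresponding twin $u'$
owns exactly those $y_b$ with $b>a$. Let $W$ be the least set that contains $u'$ and, with any point, those of its
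arguments that own some $y_b$. These arguments have order less than $\kappa(i,j)$, so each bag has fewer than $r$ of
them. Hence $|W|\leq c_0$.

The $y_b$ lie in distinct classes at $p$, so a point pending at $p$ owns at most one of them. We can thus choose
$b\leq a<b'$ such that no member of $W$ pending at $p$ owns $y_b$ or $y_{b'}$. The chain of $u'$ for these two ticks
stays in $W$, which contradicts Lemma~\ref{lem:chain}.
\end{proof}

\begin{lem}\label{lem:adm}
The schedule $\sigma$ is admissible.
\end{lem}
\begin{proof}
(A1). Call $w\in\Arg(z)$ \emph{essential} if it owns a tick, active at $z$, of an instance split at $z$. By
Lemmas~\ref{lem:split} and~\ref{lem:count}, a point has at most $\nu c_1$ essential arguments. For all other arguments
$\partial_z(w)$ is empty.

A segment $K\in\partial_z(w)$ has a top $x$ and a child $y$, both active at $w$, of which $w$ owns exactly one. The chain
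of $w$ for $x,y$ proceeds through essential arguments and ends in $(x,y]$. Its last member lies in $K$ and so determines
$K$. Hence $|\partial_z(w)|\leq(\nu c_1+1)^e$, and (A1) follows.

(A2). If $w\in\Arg(z)$ owns no tick activated at $z$, then
$\Theta_z(w,\sigma,h)=\Theta_{z^-}(w,\sigma,h)$. Otherwise $w$ is the twin $u'$ of a hole $i$ of some tick $x$ that is
eliminated at $z$. Let $j$ be the source, $u$ the other twin, $Y$ the cone of $x$, and $\alpha$ the height after $x$. We
claim
\[\Theta_z(u',\sigma,h)\subseteq\Off(u',Y_i)(\alpha)=\Off(u,Y_j)(\alpha)\subseteq\Theta_z(u,\sigma,h).\]
A tick below $x\cdot i$ is activated exactly at $z$, so all eliminations on the way to $x$ happen at points $\leq z$. By
(G2), so does that of $j$, if any. Thus the activations in $Y_i$ and $Y_j$ after $z$ are those used in the offers. The
first inclusion now follows from (T2), and the equation is (T3).

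For the last inclusion we check (V1), namely that no tick of $Y_j\cap R(u)$ is activated in $(z,u]$. Such an activation
would come from an elimination at a tick of $Y_j$ whose children are all owned by $u$. Two of these children would lie
in different classes at the point of elimination. This contradicts (E2), and the claim is proved.

It may be that $u$ itself owns a tick activated at $z$. Then it is the second twin for a hole $i'$ of a tick $x'$, and
$x\cdot j\geq x'\cdot i'$ by (T2). If this inequality were strict, $u$ would own $x$, by (T1) for $x'$. So the hole is
the hole $j$ of $x$, which by (G2) is eliminated later in the procedure. Repeating the claim, we therefore reach a member
of the same bag that owns no tick activated at $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $h$ give the segments of each instance the heights $N,N-1,\ldots,0$, according to their depth. Then all ticks are
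legal. Let $z_0$ be the root and $z_j$ the point $\lambda f_j$. By Lemmas~\ref{lem:adm} and~\ref{lem:schema}, the
argument set of $\theta(z_j,\sigma,h)$ has the form $\Xi_j(\vec\alpha_j)$. Assign it to $f_j$.

By (A2) and Lemma~\ref{lem:typing}(a) for $z_{j-1}$, the term $A_j$ has all these types in the context $\Gamma$ of that
lemma. If $w$ is substituted for $f_i$ in $z_{j-1}$, then $R(w)\subseteq R(z_k)$ for $i<k<j$. So no tick of $R(w)$ is
activated at these $z_k$, and $\Theta_{z_{j-1}}(w,\sigma,h)=\Theta_{z_i}(w,\sigma,h)$. Hence
$\Gamma(f_i)\subseteq\Xi_i(\vec\alpha_i)$, and each definition has a correct tuple. The set $\Xi_l(\vec\alpha_l)$ contains
$P$, the canonical type of the successor of $z_l$, so we may replace it by $\{P\}$.

If $g\colon[0,N]\to[0,N']$ is a monotone surjection, then $g\circ h$ makes all ticks legal at level $N'$. The same argument
applies with the same schemas. So the tuples are robust, and Lemma~\ref{lem:rules} supplies a proof. Its constraints have a
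solution at level $N$, so every path from $0$ to $N$ has weight at least $N$.
\end{proof}

\section{Model Checking}\label{s:mc}

Cost MSO extends MSO by positive occurrences of atoms $|X|\leq n$. A sentence maps a structure to the least $n$ that makes it
true, or to $\infty$. Two functions are \emph{equivalent} if they are bounded on the same sets, and a \emph{regular cost
function} is one equivalent to a definable function. Over finite words~\cite{Col} and finite trees~\cite{CL} it is decidable
whether a definable function is bounded on a regular set, and whether it is bounded on every set on which a second one is.

\begin{thm}\label{thm:cost}
Given a recursion scheme and a pattern $P$, one can compute a sentence of cost MSO that defines, on the ground expressions
$t$, a function equivalent to $\|\T(t)\|_P$. In particular, the set of $t$ with $\|\T(t)\|_P=\infty$ is effectively regular.
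\end{thm}
\begin{proof}
Let $V(t)$ be the supremum of the values of all proofs for the programs $\Pi_n(t)$. By \eqref{eq:approx} and
Theorems~\ref{thm:sound} and~\ref{thm:complete}, it is equivalent to $\|\T(t)\|_P$.

A proof consists of a word, which annotates the layers, and an annotation of $t$. Each position contributes boundedly many
vertices and edges, of bounded weight. So distances in either part are equivalent to definable functions: ask for a set $X$ of
at most $n$ positions and a path whose edges of positive weight all come from $X$.

The two graphs share $0$, $N$ and the parameters of the last layer. Let $k$ be the number of these vertices. For schemas
$\vec\Xi$ of the last layer and a set $E$ of pairs of shared vertices, call $(\vec\Xi,E)$ \emph{attainable} if the least
distance of a pair outside $E$ is unbounded over the words ending in $\vec\Xi$. This is decidable by~\cite{Col}.

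For attainable $(\vec\Xi,E)$ and a matching annotation of $t$, add the pairs of $E$ as edges of weight zero to the graph of the
annotation, and take the distance from $0$ to $N$. Let $V'(t)$ be the largest such distance. Universal quantification over
annotations defines a function equivalent to $V'$.

We have $V'(t)\leq V(t)$, since the distances outside $E$ can be made as large as we like. Conversely, let $d$ exceed the bounds
of all pairs $(\vec\Xi,E)$ that are not attainable. Given a proof, let $E$ consist of the pairs at distance less than $d$ in its
word. Then $(\vec\Xi,E)$ is attainable, and a simple path uses at most $k$ edges of $E$. So $V(t)\leq V'(t)+kd$.

Finally, replacing the atoms $|X|\leq n$ by ``true'' gives an MSO sentence for the expressions of finite value.
\end{proof}

With~\cite{CL} we obtain a way to compare measures uniformly over infinitely many expressions.

\begin{cor}\label{cor:dom}
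Given a scheme, patterns $P,Q$ and a regular set of ground expressions, it is decidable whether $\|\T(t)\|_P$ is bounded on every
subset on which $\|\T(t)\|_Q$ is bounded. Either measure may be replaced by a function of $t$ defined in cost MSO.\qed
\end{cor}

For the logic we need three known effective constructions on schemes, all recalled in~\cite{Par20}. Divergence can be replaced by
an ordinary leaf, so we assume that generated trees contain no $\bot$. The nodes satisfying a given MSO formula can be
marked~\cite{BCOS}. A deterministic top-down finite tree transducer can be applied to the generated tree. We add a fourth.

\begin{lem}\label{lem:reflect}
Given a scheme and a pattern $P$, one can construct a scheme generating the same tree, with exactly those nodes marked whose
subtree $\T'$ has $\|\T'\|_P=\infty$.
\end{lem}
\begin{proof}
We use the construction of \cite{Had,SW}. Theorem~\ref{thm:cost} gives a deterministic bottom-up automaton on expressions. Let
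$Q_\rho$ be its states of sort $\rho$, and $[t]$ the state of $t$. Translate sorts by $\iota^\dagger=\iota$ and
$(\rho\to\rho')^\dagger=\rho^\dagger\to(\rho'^\dagger)^{Q_\rho}$. Translate $tt'$ to the component $[t']$ of $t^\dagger t'^\dagger$.
A non-terminal thus learns the states of its arguments, and we translate its equation using these states. A letter $\la$ learns
the state of the expression $\la\,t_1\ldots t_r$ that generates its subtree, and it outputs the mark accordingly. The translation
commutes with rewriting, and products are removed by currying.
\end{proof}

\begin{thm}\label{thm:main}
Given a recursion scheme of any order, safe or not, and a sentence of $\MSOK$, it is decidable whether the generated tree satisfies
the sentence. Here, as in the definition of the logic, the free variables under each $\K_P$ range over finite sets.
\end{thm}
\begin{proof}
We remove the quantifiers $\K_P$ from the inside out, each time adding labels to the tree by a new scheme. What remains is a sentence
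of MSO, decidable by~\cite{Ong}.

Consider $\K_P\vec X.\varphi(\vec X,\vec Y)$ with $\varphi$ in MSO over the current labels. Take a non-deterministic parity tree
automaton for $\varphi$. For a node $v$ and a state $q$, consider the finite $\vec X$ for which the subtree at $v$ is accepted from
$q$ with $\vec Y$ empty. Let $\mathcal L(v,q)$ be the set of the corresponding trees over $\Sigma\times\{0,1\}^k$. Say that a set of
trees \emph{covers} a pattern $Q$ if every $Q[n]$ is a minor of one of its members.

We first label each $v$ by the pairs $(q,Q)$ such that $\mathcal L(v,q)$ covers $Q$, where $Q$ is $\bot$ or a subpattern of $P$. For
$Q=\bot$ this means non-emptiness, which is definable in MSO. Once each node records this information for its children, a transducer
can produce the following tree $\mathcal U(v,q)$. Its root carries a new letter. The root has a child for every marking of $v$ and every
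transition for it such that all resulting sets $\mathcal L(v_i,q_i)$ at the children of $v$ are non-empty. This child carries the marked
letter of $v$ and has the subtrees $\mathcal U(v_i,q_i)$.

A minor without new letters uses at most one child of each new letter. It thus determines a finite part of a run, and non-emptiness lets
us complete this part with finite $\vec X$. Conversely, every accepting run can be followed in $\mathcal U(v,q)$. So a non-empty
$\mathcal L(v,q)$ covers $Q$ exactly if $\|\mathcal U(v,q)\|_Q=\infty$. Attach all $\mathcal U(v,q)$ to $v$ as extra subtrees and apply
Lemma~\ref{lem:reflect} for each $Q$. Then copy the marks of their roots to $v$ and cut them off again.

Now fix finite $\vec Y$ and a finite prefix of the tree containing them. The witnesses of $\varphi$ form a finite union, over the markings
and runs on this prefix, of sets obtained by attaching members of sets $\mathcal L(v,q)$ at its frontier. As the $P[n]$ increase, the union
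covers $P$ exactly if one of these sets does. For non-empty $\mathcal L_i$, the set $\la(\mathcal L_1,\ldots,\mathcal L_r)$ covers $Q$ exactly
in the following cases:
\begin{itemize}
\item $Q=\bot$, or some $\mathcal L_i$ covers $Q$;
\item $Q=\la(Q_1,\ldots,Q_r)$ and every $\mathcal L_i$ covers $Q_i$.
\end{itemize}
Stars need no further case, because for them $Q[n]$ is a minor of a proper subtree of $Q[n+1]$. Hence $\K_P\vec X.\varphi$ holds exactly if
there are a finite prefix containing $\vec Y$, and on it a marking, a run and an assignment of subpatterns, which obey these local rules and
agree with the new labels at the frontier. This can be written in MSO.
\end{proof}

\begin{rem}
The proof reduces every formula to MSO over the tree of another scheme. So the nodes satisfying a formula of $\MSOK$ can also be marked
effectively, as in~\cite{BCOS}.
\end{rem}

The width given by Theorem~\ref{thm:complete} is very large, and we make no claim about the complexity of the procedure.
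Theorem~\ref{thm:cost} determines $\|\T(t)\|_P$ only up to equivalence, so it gives no rates of growth. The argument also relies on
being able to thin out a witness, first in Lemma~\ref{lem:ramsey}. It does not cover properties that demand a large count on all
branches of an unboundedly large tree.

\end{document}
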